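# A One-Quarter Law for Learning with Unbounded and Non-Identical Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for learning from a convergent sequence of distributions are proved for one sample size at a time, although a single sequence produces the samples at all sizes. We ask whether that sequence can be least favorable at all of them. We study least squares regression with unbounded outputs, where the conditional distributions converge at rate $i^{-b}$ in the dual of a Hölder space and this drift is the leading error. We find the minimax risk with its constant, and prove that the optimal logarithmic time average of the risk, in units of the minimax risk, is exactly $1/4$. For the cumulative risk the factor is $(1-b)^2$. We also determine the exact trade-off between the averaged risk and the worst risk at a single sample size.

## Keywords

Learning Theory, Non-Identical Sampling, Unbounded Sampling, Minimax Constant, Extrapolation

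## 1. Introduction

Let $X$ be a compact metric space, $Y=\mathbb R$, and $\rho$ a distribution on $Z=X\times Y$ with marginal $\rho_X$ and regression function $f_\rho(x)=\int_Y y\,d\rho(y|x)$. Write $\|\cdot\|$ for the norm of $L^2_{\rho_X}$. The generalization error $\mathcal E(f)=\int_Z(f(x)-y)^2d\rho$ satisfies [1]

$$\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2 .$$

In non-identical sampling [2] [3], the samples $z_i=(x_i,y_i)$ are drawn independently from distributions $\rho^{(i)}$ which only converge to $\rho$. Nie and Wang [4] allowed the conditional distributions to drift and the outputs to be unbounded, and bounded the error of empirical risk minimization (ERM) at a given sample size $m$.

At a given $m$, the worst case is that the limit lies at an unknown end of the range of values still compatible with the data. However, the sequence has to converge, so it must soon move toward that end and reveal it. This suggests the question of this paper: *how large can one convergent sequence keep the error over time, and can a learner profit from the direction of the drift?*

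Fix $0<s\le1$. On $X$ or $Y$ we use the Hölder norm $\|g\|_{C^s}=\|g\|_\infty+|g|_{C^s}$, where $|g|_{C^s}=\sup_{t\ne t'}|g(t)-g(t')|/\mathrm{dist}(t,t')^s$. Let $\|\cdot\|_*$ be the dual norm of $C^s(Y)$. As in [4], we assume

$$\|\rho^{(i)}(\cdot|x)-\rho(\cdot|x)\|_*\le\epsilon_i:=C_b\,i^{-b},\qquad\forall x\in X,\ i\in\mathbb N.\tag{1}$$

For the marginals we assume, with constants $C_X\ge1$ and $b'>0$,

$$\int_Xg\,d\rho_X\le C_X\int_Xg\,d\rho_X^{(i)}+C_X\,i^{-b'}\|g\|_{C^s},\qquad\forall\,0\le g\in C^s(X),\ i\in\mathbb N.\tag{2}$$

**Example 1.** *Condition (2) holds if $\rho_X^{(i)}\to\rho_X$ at rate $i^{-b'}$ in $(C^s(X))^*$. It holds for every $b'$, with a suitable $C_X$, if $d\rho_X^{(i)}/d\rho_X\to1$ uniformly, as in Example 1 of [4].*

We treat two models for the outputs.

**(M)** *The moment condition of* [4] [5]. For some $C\ge1$ and $M>0$, all the distributions $\rho(\cdot|x)$ and $\rho^{(i)}(\cdot|x)$ have $\ell$-th absolute moment at most $C\ell!M^\ell$ for every integer $\ell\ge2$.

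**(G)** *A Gaussian limit.* Here $\rho(\cdot|x)=N(f_\rho(x),\sigma^2)$ with $\sigma>0$, and $\rho^{(i)}(\cdot|x)$ is restricted only by (1).

We assume that $f_\rho$ belongs to a hypothesis space $\mathcal H$ with

$$\sup_{f\in\mathcal H}\|f\|_{C^s}\le B,\qquad\log\mathcal N(\mathcal H,\eta)\le C_r\eta^{-r},\quad\forall\eta>0,\tag{3}$$

where $r>0$ and $\mathcal N$ is the covering number in $C(X)$ with centers in $\mathcal H$. For the lower bounds we also assume that $\mathcal H$ contains the constants in some interval $[-\theta_0,\theta_0]$, $\theta_0>0$. We work in the range where the conditional drift is the leading error:

$$0<2b<\min\Big\{\frac2{2+r},\,b'\Big\}.\tag{4}$$

Fix one of the two models, and let $\mathcal M$ be the set of all $(\rho,\rho^{(1)},\rho^{(2)},\dots)$ satisfying these assumptions. An *algorithm* is a sequence of estimators $f_m$ based on $z_1,\dots,z_m$. It may use $\mathcal H$ and the constants above, and its outputs need not lie in $\mathcal H$. Its risk is $R_m=\mathbb E\|f_m-f_\rho\|^2$.

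**Definition 1.** *The drift radius is*

$$a_m=M\epsilon_m\Big(1+\log_+\frac1{\epsilon_m}\Big)\ \text{ in model (M)},\qquad a_m=\frac{\epsilon_m}\kappa\ \text{ in model (G)},$$

*where, for $\xi\sim N(0,\sigma^2)$,*

$$\kappa=\max_{\tau>0}\frac{\mathbb E\big[|\xi|\min\{|\xi|,\tau\}^s\big]}{\sigma^2(\tau^s+2^{1-s})}.\tag{5}$$

The maximum exists, since the ratio is continuous and tends to zero at both ends. Below, $\sim$ means that the ratio of the two sides tends to one.

**Theorem 1.** *In each of the models (M) and (G) the following statements hold.*

(i) *The minimax risk satisfies $\inf_{f_m}\sup_{\mathcal M}R_m\sim a_m^2$.*

(ii) *There is an algorithm such that, for every sequence in $\mathcal M$, almost surely*

$$\limsup_{T\to\infty}\frac1{\log T}\sum_{m=1}^T\frac1m\cdot\frac{\mathcal E(f_m)-\mathcal E(f_\rho)}{a_m^2}\le\frac14 .$$

*The same bound holds in expectation, uniformly over $\mathcal M$.*

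(iii) *For every algorithm there is one sequence in $\mathcal M$ such that*

$$\liminf_{T\to\infty}\frac1{\log T}\sum_{m=1}^T\frac1m\cdot\frac{R_m}{a_m^2}\ge\frac14 .$$

The constant $1/4$ does not depend on $b$, $s$, $\mathcal H$ or the output model. Our second theorem covers other averages and gives the price of the gain.

**Definition 2.** *A weight sequence is a positive sequence $w_m$, regularly varying with index $\gamma-1$ for some $\gamma\ge2b$, such that $\Sigma_T:=\sum_{m\le T}w_ma_m^2\to\infty$. Put $\beta=b/\gamma\in(0,1/2]$. The peak constant and the average constant of an algorithm are*

$$\mathsf P=\limsup_{m\to\infty}\,\sup_{\mathcal M}\frac{\sqrt{R_m}}{a_m},\qquad\mathsf A=\limsup_{T\to\infty}\,\sup_{\mathcal M}\Big(\frac1{\Sigma_T}\sum_{m\le T}w_mR_m\Big)^{1/2}.$$

**Example 2.** *The weights $w_m=1/(ma_m^2)$ give the logarithmic average, with $\beta=1/2$. The weights $w_m=1$ give the cumulative risk, with $\beta=b$.*

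**Theorem 2.** *In both models and for every weight sequence,*

$$\inf_{(f_m)}\sup_{\mathcal M}\sum_{m\le T}w_mR_m\sim(1-\beta)^2\sum_{m\le T}w_ma_m^2 .\tag{6}$$

*Moreover, an algorithm with $\mathsf P\le p$ and $\mathsf A\le q$ exists if and only if*

$$p\ge1,\qquad q\ge1-\beta,\qquad p+q\ge2.\tag{7}$$

For instance, the minimax cumulative risk in model (M) is asymptotic to

$$\frac{(1-b)^2}{1-2b}\,(bC_bM)^2\,T^{1-2b}\log^2T .$$

By (7), an algorithm which is asymptotically minimax at every sample size gains nothing on average. An algorithm which attains the factor $1/4$ must accept $9/4$ times the minimax risk in the worst case at individual sample sizes.

**Remark 1.** *Apart from the cases of equality, (4) cannot be dropped in general. Identical sampling is allowed in $\mathcal M$, and for Hölder balls it already costs $m^{-2/(2+r)}$ [6]. Also, (2) allows an isolated point of $\rho_X$-mass $m^{-b'}$ to be absent from the first $m$ marginals, which costs order $m^{-b'}$.*

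We now compare with earlier results. In our range of $b$, the bound of [4] is of order no smaller than $m^{-b}$, while Theorem 1 gives $m^{-2b}\log^2m$ with its constant. The setting of [4] is wider in two respects: it takes $b'=b$, and it allows $f_\rho$ in an interpolation space.

For tracking a moving distribution, Brock and Nagler [7] obtain fast rates with a quadratic drift term. Mazzetto and Upfal [8] show for density estimation that the lower bound at one time persists on average. These results hold up to constant factors, so they cannot separate the two kinds of risk. Exact constants are known for a fixed neighborhood of the model, by Huber [9] for gross errors and by Chao and Dobriban [10] for Wasserstein perturbations. Theorem 1(i) is a result of that type.

To our knowledge, Theorem 1(ii), (iii) and Theorem 2 have no counterpart in this literature. The nearest phenomenon is superefficiency under identical sampling. It is confined to a null set in regular parametric models [11], and can occur at every target in nonparametric ones [12]. Here the gain is exactly a factor of four, and it is uniform over the model.

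## 2. Error Decomposition

The sequence $a_m$ decreases to zero and is regularly varying with index $-b$. Its decrements satisfy

$$d_m:=a_{m-1}-a_m\sim b\,a_m/m.\tag{8}$$

Karamata's theorem [13, Theorem 1.5.11] states that $mt_m/\sum_{i\le m}t_i\to\nu+1$ for a positive regularly varying sequence $t_m$ of index $\nu\ge-1$. Put $W_m=\sum_{i\le m}w_i$ and $W_0=0$. Applying the theorem to $w_m$ and $w_ma_m^2$, we get

$$W_{m-1}\sim W_m\sim\frac{mw_m}\gamma,\qquad\frac{W_Ta_T^2}{\Sigma_T}\to1-2\beta.\tag{9}$$

Our algorithm extrapolates an auxiliary sequence of estimators $u_m$:

$$f_1=u_1,\qquad f_m=u_m+\frac{W_{m-1}}{w_m}(u_m-u_{m-1}).\tag{10}$$

For $w_m=1$ this has the form of Quenouille's bias correction [14]. Its total error splits exactly, by the updating identity for a sum of squares [15].

**Lemma 1.** *For the functions in (10),*

$$\sum_{m\le T}w_m\|f_m-f_\rho\|^2=W_T\|u_T-f_\rho\|^2+\sum_{m=2}^T\frac{W_mW_{m-1}}{w_m}\|u_m-u_{m-1}\|^2 .$$

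*Proof.* Since $W_mu_m=W_{m-1}u_{m-1}+w_mf_m$, we have

$$W_{m-1}\|u_{m-1}-f_\rho\|^2+w_m\|f_m-f_\rho\|^2=W_m\|u_m-f_\rho\|^2+\frac{W_{m-1}w_m}{W_m}\|f_m-u_{m-1}\|^2 .$$

Substitute $f_m-u_{m-1}=(W_m/w_m)(u_m-u_{m-1})$ and sum over $m$. ∎

We therefore need estimators $u_m$ which stay within about $a_m$ of $f_\rho$ and move by at most about $d_m$ at each step. The next two sections construct them.

## 3. Drift Errors

We first show that, to first order, the drift cannot hide a displacement larger than $a_i$. Denote $\pi_K(t)=\max\{-K,\min\{t,K\}\}$.

**Lemma 2.** *There are a function $\psi$, constants $t_0,V>0$ and positive numbers $\bar a_i\sim a_i$ with the following property. For any sequence in $\mathcal M$, $i\in\mathbb N$, $x\in X$ and $|c|\le B$, put*

$$D=f_\rho(x)-c,\qquad\mu=\int_Y\psi(y-c)\,d\rho^{(i)}(y|x).$$

*Then*

$$\operatorname{sign}(D)\,\mu\ge|D|-\bar a_i\qquad\text{if }|D|>\bar a_i,\tag{11}$$

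$$\int_Ye^{t\psi(y-c)-Vt^2}\,d\rho^{(i)}(y|x)\le1+t\mu\qquad\text{if }|t|\le t_0.\tag{12}$$

*Proof.* In model (M) take $\psi(y)=y$. We use the truncation of [4], with a moment order that grows with $i$. Let $\ell=\max\{2,\lceil\log(1/\epsilon_i)\rceil\}$ and $K=(\ell-1)M$. The ratio $(t-K)/t^\ell$ is largest over $t>0$ at $t=\ell M$, so

$$|y-\pi_K(y)|\le M|y|^\ell/(\ell M)^\ell .$$

Under either $\rho(\cdot|x)$ or $\rho^{(i)}(\cdot|x)$, the right side has mean at most

$$CM\ell!/\ell^\ell\le eCM\sqrt\ell\,e^{-\ell}\le eCM\sqrt\ell\,\epsilon_i .$$

Since $\|\pi_K\|_{C^s}\le K+(2K)^{1-s}$, condition (1) gives

$$|\mu-D|\le\bar a_i:=\epsilon_i\big(K+(2K)^{1-s}+2eCM\sqrt\ell\big)\sim a_i ,$$

which implies (11).

In model (G) take a maximizer $\tau$ in (5) and set

$$\psi_0(y)=\frac{\operatorname{sign}(y)\min\{|y|,\tau\}^s}{\tau^s+2^{1-s}} .$$

The numerator has supremum $\tau^s$ and, by concavity of $t^s$, Hölder seminorm at most $2^{1-s}$. Thus $\|\psi_0\|_{C^s}\le1$. The function $\Lambda(t)=\mathbb E\psi_0(t+\xi)$ is odd and smooth, and

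$$\Lambda'(t)=\sigma^{-2}\,\mathbb E[\xi\psi_0(t+\xi)]>0,\qquad\Lambda'(0)=\kappa .$$

Let $\kappa_0$ be the minimum of $\Lambda'$ on $[-2B,2B]$. Put $\psi=\psi_0/\kappa_0$ and $\bar a_i=\Lambda^{-1}(\min\{\epsilon_i,\Lambda(2B)\})\sim\epsilon_i/\kappa$. If $D>\bar a_i$, then $\bar a_i<2B$, so $\Lambda(\bar a_i)=\epsilon_i$. By (1),

$$\kappa_0\mu\ge\Lambda(D)-\Lambda(\bar a_i)\ge\kappa_0(D-\bar a_i).$$

The case $D<-\bar a_i$ is symmetric.

In both models $|\psi(y-c)|$ has an exponential moment which is bounded uniformly in $i,x,c$ and over $\mathcal M$. Hence there are $t_0,V$ such that, for $|t|\le t_0$, we have $|t\mu|\le1/2$ and

$$\int_Ye^{t\psi(y-c)}d\rho^{(i)}(y|x)\le1+t\mu+Vt^2/2\le(1+t\mu)e^{Vt^2}.$$

This is (12). ∎

Conversely, the drift can release information about the limit one sign at a time. Fix $m_0$ with $\epsilon_{m_0}\le1$ and $a_{m_0}\le\theta_0/2$. For $\omega\in\{-1,1\}^{\mathbb N}$ define

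$$c_m=\sum_{m_0<j\le m}\omega_jd_j,\qquad\theta=\lim_{m\to\infty}c_m .\tag{13}$$

Then $|\theta|\le\theta_0/2$ and $|\theta-c_m|\le a_m$ for all $m$.

**Lemma 3.** *Fix any marginal $\rho_X$. For each $\omega$ there is a sequence in $\mathcal M$ with $\rho_X^{(i)}=\rho_X$ and $f_\rho\equiv\theta$, such that $\rho^{(i)}$ depends only on $\omega_1,\dots,\omega_i$ and has conditional mean $c_i$.*

*Proof.* In model (M), let $U$ be uniform on $(0,1)$ and let $\omega'$ be an independent fair sign. For $i\in\mathbb N\cup\{\infty\}$ put

$$y^{(i)}=\begin{cases}\omega_jM\log(1/U),&U\in(\epsilon_j,\epsilon_{j-1}]\text{ for some }m_0<j\le i,\\ \omega'M\log(1/U),&\text{otherwise.}\end{cases}$$

Let $\rho^{(i)}(\cdot|x)$ and $\rho(\cdot|x)$ be the laws of $y^{(i)}$ and $y^{(\infty)}$. Their absolute moments equal $\ell!M^\ell$. Their means are $c_i$ and $\theta$, because $\int_{\epsilon_j}^{\epsilon_{j-1}}M\log(1/u)\,du=d_j$. Finally $\operatorname{Prob}\{y^{(i)}\ne y^{(\infty)}\}\le\epsilon_i/2$, which gives (1).

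In model (G), take $\rho^{(i)}(\cdot|x)=N(c_i,\sigma^2)$. Let $g$ be nonconstant with $\|g\|_{C^s}\le1$, and define $\tau$ by $\tau^s=2^{1-s}\|g\|_\infty/|g|_{C^s}$. Then

$$\frac{|g(y)-g(-y)|}2\le\min\big\{\|g\|_\infty,\,2^{s-1}|g|_{C^s}|y|^s\big\}\le\frac{\min\{|y|,\tau\}^s}{\tau^s+2^{1-s}} .$$

Hence $\sigma^{-2}|\mathbb E[\xi g(\xi)]|\le\kappa$. Applied to the translates of $g$, this bounds the derivative of $t\mapsto\mathbb Eg(t+\xi)$ by $\kappa$ in absolute value. So $\|N(c_i,\sigma^2)-N(\theta,\sigma^2)\|_*\le\kappa a_i=\epsilon_i$. ∎

## 4. Sample Error Estimate

We need an estimator which lies in a band of half-width about $a_m$ around $f_\rho$, up to a small remainder in $L^2_{\rho_X}$. The idea of ignoring disagreements below a threshold is taken from Amortila, Cao and Krishnamurthy [16]. Their band is wider by a constant factor, which we cannot afford. We combine the idea with defensive forecasting [17] and online-to-batch averaging [18].

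**Proposition 1.** *Let $J=\{k+1,\dots,k+n\}$ with $k,n\ge1$, and $\alpha=\max_{i\in J}\bar a_i$. There is an estimator $g_J$, based on $(z_i)_{i\in J}$ and bounded by $B$, such that*

$$\sup_{\mathcal M}\mathbb E\big\|(|g_J-f_\rho|-\alpha)_+\big\|^2\le\tilde C\big(n^{-2/(2+r)}+k^{-b'}\big),$$

*where $\tilde C$ does not depend on $k$ or $n$.*

*Proof.* Let $\eta=n^{-1/(2+r)}$, and take an $\eta$-net $h_1,\dots,h_N\in\mathcal H$ with $\log N\le C_r\eta^{-r}$. Put

$$\chi(t)=t-\pi_{\alpha+\eta}(t),\qquad\lambda=\min\{t_0/(2B),\,1/(2V)\}.$$

Start from the weights $q_{k,l}=1/N$. For $i\in J$, let $g_i(x)$ be the smallest zero in $[-B,B]$ of

$$F_x(c)=\sum_{l=1}^Nq_{i-1,l}\,\chi(h_l(x)-c).$$

It exists because $F_x$ is continuous and nonincreasing, with $F_x(-B)\ge0\ge F_x(B)$. If $t=B\,\mathrm{dist}(x,x')^s$, then $F_{x'}(g_i(x)+t)\le F_x(g_i(x))=0$. Hence $g_i(x')\le g_i(x)+t$, and so $|g_i|_{C^s}\le B$.

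After observing $z_i$, set $\phi_{i,l}=\chi(h_l(x_i)-g_i(x_i))$ and

$$q_{i,l}=q_{i-1,l}\exp\big\{\lambda\phi_{i,l}\,\psi(y_i-g_i(x_i))-V\lambda^2\phi_{i,l}^2\big\}.$$

Condition on $x_i$ and the earlier samples, and let $\mu_i$ be the conditional mean of $\psi(y_i-g_i(x_i))$. By (12), the conditional mean of $\sum_lq_{i,l}$ is at most

$$\sum_lq_{i-1,l}+\lambda\mu_iF_{x_i}(g_i(x_i))=\sum_lq_{i-1,l}.$$

Thus $\mathbb Eq_{k+n,l}\le1$ for each $l$, and Jensen's inequality gives $\mathbb E\log q_{k+n,l}\le0$.

Now fix $l$ with $\|h_l-f_\rho\|_\infty\le\eta$. If $\phi_{i,l}>0$, then $f_\rho(x_i)-g_i(x_i)\ge\alpha+\phi_{i,l}$, so $\mu_i\ge\phi_{i,l}$ by (11). Negative values are symmetric, and in all cases $\phi_{i,l}\mu_i\ge\phi_{i,l}^2$. Therefore

$$0\ge\mathbb E\log q_{k+n,l}\ge-\log N+\frac\lambda2\sum_{i\in J}\mathbb E\phi_{i,l}^2 .$$

The function $e_i=(|g_i-f_\rho|-\alpha)_+$ is independent of $z_i$ and satisfies $e_i\le|\chi(h_l-g_i)|+2\eta$. It follows that

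$$\frac1n\sum_{i\in J}\mathbb E\int_Xe_i^2\,d\rho_X^{(i)}\le\frac{4\log N}{\lambda n}+8\eta^2\le\Big(\frac{4C_r}\lambda+8\Big)n^{-2/(2+r)} .$$

Since $\|e_i^2\|_{C^s}\le12B^2$, condition (2) transfers this bound to $\rho_X$, at the cost of a factor $C_X$ and an added term $12C_XB^2k^{-b'}$. Take $g_J=n^{-1}\sum_{i\in J}g_i$ and use the convexity of $t\mapsto(|t|-\alpha)_+^2$. ∎

Next we slow these estimators down without losing accuracy.

**Proposition 2.** *There are estimators $u_m$, bounded by $B$, and random variables $\Delta_m\ge0$ such that, for $m\ge2$,*

$$\|u_m-f_\rho\|\le(1+\Delta_m)a_m,\qquad\|u_m-u_{m-1}\|\le(b+\Delta_m)\frac{a_m}m .\tag{14}$$

*The numbers $\sup_{\mathcal M}\mathbb E\Delta_m^2$ are finite and tend to zero, and $\Delta_m\to0$ almost surely for each sequence in $\mathcal M$.*

*Proof.* **Step 1: bands on long intervals.** For $j\ge2$ let $m_j=2^{j^2}$, $n_j=2^{-j}m_j$ and $I_j=\{m_j,\dots,m_{j+2}\}$. Cut $\mathbb N$ into consecutive blocks of length $n_j$. For $m\in I_j$, let $J(j,m)$ be the last block completed by time $m$, and put $g_m^j=g_{J(j,m)}$.

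Every $i\in J(j,m)$ satisfies $(1-2^{1-j})m<i\le m$. Hence there are numbers $0\le\delta_j\to0$ with $\bar a_i\le(1+\delta_j)a_m$ for all such $i$ and $m$. Define

$$e^j=\max_{m\in I_j}\big(|g_m^j-f_\rho|-(1+\delta_j)a_m\big)_+,\qquad\zeta_j=\|e^j\|/a_{m_{j+2}} .$$

At most $m_{j+2}/n_j=2^{5j+4}$ blocks occur, so Proposition 1 gives

$$\mathbb E\|e^j\|^2\le2^{5j+4}\,\tilde C\big(n_j^{-2/(2+r)}+(m_j/2)^{-b'}\big).$$

As $a_{m_{j+2}}^2=2^{-2bj^2+O(j)}$, condition (4) implies

$$\sum_j\sup_{\mathcal M}\mathbb E\zeta_j^2<\infty.\tag{15}$$

**Step 2: limiting the speed.** Put $v^j_{m_j}=g^j_{m_j}$, and for the later $m\in I_j$ define pointwise

$$v_m^j=v_{m-1}^j+\pi_{(1+\delta_j)d_m}\big(g_m^j-v_{m-1}^j\big).$$

These functions are bounded by $B$, and $|v_m^j-v_{m-1}^j|\le(1+\delta_j)d_m$. Moreover,

$$\min\{g_m^j,\ v_{m-1}^j+(1+\delta_j)d_m\}\le v_m^j\le\max\{g_m^j,\ v_{m-1}^j-(1+\delta_j)d_m\}.$$

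Since $a_{m-1}-d_m=a_m$, induction on $m$ gives $|v_m^j-f_\rho|\le(1+\delta_j)a_m+e^j$ at every point of $X$. Consequently

$$\|v_m^j-f_\rho\|\le(1+\delta_j+\zeta_j)a_m,\qquad m\in I_j.$$

**Step 3: joining the intervals.** Put $u_m=0$ for $m<m_3$. For $j\ge2$ and $m_{j+1}\le m\le m_{j+2}$ put

$$u_m=(1-t_m)v_m^j+t_mv_m^{j+1},\qquad t_m=\frac{\log(m/m_{j+1})}{\log(m_{j+2}/m_{j+1})}.$$

The definitions of $u_m$ agree at common endpoints. For $m_{j+1}<m\le m_{j+2}$ we have $0\le t_m-t_{m-1}\le1/(jm)$, and

$$u_m-u_{m-1}=(1-t_{m-1})(v_m^j-v_{m-1}^j)+t_{m-1}(v_m^{j+1}-v_{m-1}^{j+1})+(t_m-t_{m-1})(v_m^{j+1}-v_m^j).$$

With $\Omega_j=\delta_j+\delta_{j+1}+\zeta_j+\zeta_{j+1}$, we obtain

$$\|u_m-f_\rho\|\le(1+\Omega_j)a_m,\qquad\|u_m-u_{m-1}\|\le(1+\Omega_j)\Big(d_m+\frac{2a_m}{jm}\Big).$$

Let $\Delta_m$ be the least nonnegative number for which (14) holds. For each $m$ it is bounded uniformly over $\mathcal M$. By (15), $\Omega_j\to0$ almost surely, and in mean square uniformly over $\mathcal M$. By (8), the same is true of $\Delta_m$. ∎

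## 5. Lower Bounds and Total Error

**Proposition 3.** *For any fixed $\rho_X$, the sequences of Lemma 3 give the following bounds for every algorithm.*

(a) *$\sup_\omega R_m\ge a_m^2$ for $m\ge m_0$, and $\mathsf P+\mathsf A\ge2$.*

(b) *$\sup_\omega\sum_{m\le T}w_mR_m\ge\big((1-\beta)^2-o(1)\big)\Sigma_T$, where $o(1)$ does not depend on the algorithm.*

(c) *If $\beta=1/2$, then a single $\omega$ satisfies $\liminf_T\Sigma_T^{-1}\sum_{m\le T}w_mR_m\ge1/4$.*

*Proof.* Put $p_m=\mathbb E\int_Xf_m\,d\rho_X$ if $\mathbb E\|f_m\|^2<\infty$, and $p_m=0$ otherwise. By Lemma 3, $p_m$ is a deterministic function of $\omega_1,\dots,\omega_m$. By Jensen's inequality,

$$R_m\ge(\theta-p_m)^2 .$$

(a) Let $\omega^+$ consist of plus signs only. Let $\omega^{[m]}$ have plus signs up to $m\ge m_0$ and minus signs afterwards. The two have the same $p_m$, and their limits are $c_m+a_m$ and $c_m-a_m$. Hence

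$$\sqrt{R_m(\omega^+)}+\sqrt{R_m(\omega^{[m]})}\ge2a_m .$$

This proves the first claim. It also gives $\liminf_m\sqrt{R_m(\omega^+)}/a_m\ge2-\mathsf P$. Since $\Sigma_T\to\infty$, we get $\mathsf A\ge2-\mathsf P$.

(b) Define

$$S_m=\sum_{i\le m}w_i(c_m-p_i),\qquad Q_m=\sum_{i\le m}w_i(c_m-p_i)^2,\qquad\Phi_m=Q_m+2\beta a_m|S_m| .$$

The total risk is at least

$$L_T:=\sum_{i\le T}w_i(\theta-p_i)^2=Q_T+2(\theta-c_T)S_T+W_T(\theta-c_T)^2 .\tag{16}$$

We let the drift move away from the weighted mean of the past predictions. That is, for $m>m_0$ we choose recursively

$$\omega_m=\operatorname{sign}S_{m-1},\qquad\text{with }\operatorname{sign}0=1.\tag{17}$$

This rule depends on the algorithm but not on the samples. With $t=c_m-p_m$, it gives

$$Q_m\ge Q_{m-1}+2d_m|S_{m-1}|+w_mt^2,\qquad|S_m|\ge|S_{m-1}|+W_{m-1}d_m-w_m|t| .$$

Therefore

$$\begin{aligned}\Phi_m-\Phi_{m-1}&\ge2(1-\beta)d_m|S_{m-1}|+2\beta a_mW_{m-1}d_m+w_m\big(t^2-2\beta a_m|t|\big)\\&\ge2\beta a_mW_{m-1}d_m-\beta^2w_ma_m^2 .\end{aligned}$$

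The last expression does not involve the algorithm. By (8) and (9) it is asymptotic to $\beta^2w_ma_m^2$. Since $\Phi_{m_0}\ge0$, following (17) up to time $T$ yields

$$\Phi_T\ge(\beta^2-o(1))\Sigma_T.\tag{18}$$

Now take $\omega_m=\operatorname{sign}S_T$ for all $m>T$, so that $\theta-c_T=a_T\operatorname{sign}S_T$. By (16), (18) and (9),

$$L_T\ge\Phi_T+W_Ta_T^2\ge\big(\beta^2+1-2\beta-o(1)\big)\Sigma_T .$$

(c) Follow (17) forever, so that (18) holds for all $T$. We have $|S_T|\le\sqrt{W_TQ_T}$ by the Cauchy–Schwarz inequality, and $\sqrt{Q_T}\le\sqrt{L_T}+a_T\sqrt{W_T}$ by the triangle inequality. Thus

$$\sqrt{\Phi_T}\le\sqrt{Q_T}+\beta a_T\sqrt{W_T}\le\sqrt{L_T}+2a_T\sqrt{W_T}.$$

For $\beta=1/2$, (9) gives $W_Ta_T^2=o(\Sigma_T)$, and the claim follows. ∎

**Proof of Theorem 2.** Take $u_m$ from Proposition 2 and $f_m$ from (10). Lemma 1 gives

$$\frac1{\Sigma_T}\sum_{m\le T}w_m\|f_m-f_\rho\|^2\le\frac{W_Ta_T^2}{\Sigma_T}(1+\Delta_T)^2+\frac1{\Sigma_T}\sum_{m=2}^Tw_ma_m^2\,\frac{W_mW_{m-1}}{m^2w_m^2}\,(b+\Delta_m)^2 .\tag{19}$$

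By (9) and Proposition 2, the right side tends to $(1-2\beta)+b^2/\gamma^2=(1-\beta)^2$. The convergence holds almost surely, and in expectation uniformly over $\mathcal M$. Together with Proposition 3(b), this proves (6).

The inequalities (7) are necessary by Proposition 3(a), (b). For sufficiency, consider the algorithm $(1-t)u_m+tf_m$ with $0\le t\le1$. By (9), (10) and (14), it has $\mathsf P\le1+t\beta$. By (14), (19) and Minkowski's inequality, it has

$$\mathsf A\le(1-t)+t(1-\beta)=1-t\beta .$$

Given $(p,q)$ as in (7), the choice $t=\min\{1,(p-1)/\beta\}$ gives $\mathsf P\le p$ and $\mathsf A\le q$. ∎

**Proof of Theorem 1.** Part (i) follows from Proposition 2 and Proposition 3(a). For the other parts take $w_m=1/(ma_m^2)$, so that $\beta=1/2$ and $\Sigma_T\sim\log T$. Then (ii) follows from (19), and (iii) is Proposition 3(c). ∎

Finally we show that ERM misses the gain, and that the gain depends on (1) holding at every $x$.

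**Proposition 4.** (a) *In both models there is a sequence in $\mathcal M$ on which least squares ERM over $\mathcal H$ has $\liminf_mR_m/a_m^2\ge(1-b)^{-2}$.*

(b) *In model (G), let $X=[0,1]$, let all marginals be Lebesgue measure, and let $\mathcal H$ be a centered ball of $C^n[0,1]$ with $n\ge1$. Weaken (1) to*

$$\int_X\|\rho^{(i)}(\cdot|x)-\rho(\cdot|x)\|_*^2\,d\rho_X\le\epsilon_i^2 .$$

*Then every algorithm has $\mathsf A\ge1$ over the enlarged model.*

*Proof.* (a) Use Lemma 3 with $\omega^+$ and with $\rho_X$ concentrated at one point. The value of ERM at that point is the sample mean $\bar y_m$ whenever $|\bar y_m|\le\theta_0$. We have

$$\theta-\mathbb E\bar y_m\sim\frac1m\sum_{i\le m}a_i\sim\frac{a_m}{1-b},\qquad\operatorname{Var}\bar y_m=O(1/m)=o(a_m^2).$$

So the squared error of ERM divided by $a_m^2$ tends to $(1-b)^{-2}$ in probability, and Fatou's lemma applies.

(b) Let $k_j=\lceil e^{\sqrt j}\rceil$ and

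$$f_\rho(x)=\sum_{j\ge j_0}\omega_j\big(a_{k_j}^2-a_{k_{j+1}}^2\big)^{1/2}\sqrt2\cos(\pi jx).$$

The coefficients are $O(e^{-b\sqrt j})$, so $f_\rho\in\mathcal H$ for all signs once $j_0$ is large. Let $\rho^{(i)}(\cdot|x)$ be normal with variance $\sigma^2$, its mean being the sum of the terms with $k_j<i$.

The omitted terms have squared norm $a_{k_{j(i)}}^2$, where $j(i)$ is the first $j\ge j_0$ with $k_j\ge i$. This is at most $a_i^2$, so the weakened condition holds by the Gaussian estimate in Lemma 3. It is also asymptotic to $a_i^2$, because $k_{j+1}/k_j\to1$.

The law of the first $m$ samples does not depend on the signs with $j\ge j(m)$. Hence the mean of $R_m$ over independent fair signs is at least $a_{k_{j(m)}}^2$. Summing with the weights $w_m$ completes the proof. ∎

## 6. Summary and Future Work

We have determined the fixed-sample and time-averaged minimax risks, with their constants, for regression with polynomially convergent conditional distributions and unbounded outputs. Against a learner who extrapolates a slowly moving estimator, no sequence can sustain more than one quarter of the minimax risk on logarithmic average. A drift that moves away from the past predictions shows that one quarter is optimal.

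Our algorithm uses the drift constants and a covering of $\mathcal H$, and we have not addressed adaptation or computational cost. The constants at the boundary of (4), where the other errors can be comparable with the conditional drift, remain open. So does the case of vector-valued outputs, since Step 2 of Proposition 2 uses the order of the real line.
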